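# Tune-Free Finite-Sum Minimization with Õ(n + d) Gradients

Claude

*Autonomous unpublished manuscript*

**Abstract.** Barzilai-Borwein (BB) step sizes extract one scalar from a gradient difference. They spare SVRG and SARAH some tuning, but the resulting guarantees depend polynomially on the condition number. This work shows that gradient differences can remove that dependence. For $n$ smooth convex losses in dimension $d$, a constant-factor spectral approximation of the Hessian can be learned from $\tilde O(n+d)$ component gradients instead of $nd$, however ill-conditioned it is. The scheme combines i) block secant updates; ii) inner loops of random length; and iii) weighted averaging. It solves every strongly convex sum of convex quadratics with $\tilde O(n+d)$ gradients, and reaches inverse polynomial accuracy in a constant number of passes when $d\le n^{0.99}$. For general losses it yields a tune-free Newton-type method that spends $\tilde O(n+d)$ gradients per outer loop. A matching lower bound shows that the complexity of quadratic finite sums is $\tilde\Theta(n+\min\{d,\sqrt{n\kappa}\})$. If only the average is convex, $\Omega(nd)$ gradients are needed.

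## 1 Introduction

Consider the finite-sum problem

$$\min_{x\in\mathbb R^d} f(x):=\frac1n\sum_{i\in[n]}f_i(x) \tag{1}$$

where every $f_i$ is convex and $L$-smooth, and $f$ is $\mu$-strongly convex. Let $\kappa:=L/\mu$, and let $x^*$ be the minimizer. Given a starting point $x_0$ and $\epsilon\le1/2$, call $x$ *$\epsilon$-accurate* if $f(x)-f(x^*)\le\epsilon\,[f(x_0)-f(x^*)]$. Complexity is the number of calls to the following oracle (Agarwal and Bottou, 2015).

**Definition 1.** A call to the incremental first-order oracle (IFO) specifies an index $i$ and a point $x$, and receives $\nabla f_i(x)$.

SVRG (Johnson and Zhang, 2013) and SARAH (Nguyen et al., 2017) have complexity $O((n+\kappa)\ln\frac1\epsilon)$. Acceleration lowers this to $\tilde O(n+\sqrt{n\kappa})$ (Allen-Zhu, 2017; Lan et al., 2019), which is optimal in sufficiently high dimension (Woodworth and Srebro, 2016). To avoid tuning, Tan et al. (2016) set the step size from a *secant pair*, that is, a displacement and the corresponding gradient difference, following Barzilai and Borwein (1988). Li, Wang and Giannakis (2019) added weighted averaging and an adaptive inner loop length. Their schemes still use $\mu$ and $\kappa$, and their BB guarantee is $O((n+\kappa^2)\ln\frac1\epsilon)$.

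This raises the question of how much secant pairs can achieve. For a single quadratic, $d$ pairs reveal the Hessian, after which neither tuning nor conditioning matters. For a finite sum, the same strategy costs $nd$ calls. Stochastic quasi-Newton methods sample the pairs (Moritz et al., 2016; Gower et al., 2016), but their guarantees remain polynomial in $\kappa$. Subsampled Newton methods do better when a small uniform sample represents the Hessian (Dereziński, 2022; Frangella, Rathore et al., 2023), which convexity alone does not ensure.

The closest results come from leverage score sampling. It handles losses with rank-one Hessians (Cohen et al., 2015), as well as losses for which a factorization of the Hessian is available (Ghadiri et al., 2024). The IFO supplies no such factorization. It is also known that $O(d)$ reweighted terms approximate any sum of positive semidefinite (PSD) matrices (de Carli Silva et al., 2016). Reading those terms through the IFO, however, takes order $d^2$ calls.

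This paper shows that the number of losses and the dimension enter additively. The contributions are as follows.

- A sum of $n$ PSD matrices of arbitrary rank is approximated spectrally from $\tilde O(n+d)$ products with individual summands. The count involves no condition number, not even inside a logarithm (Theorem 1).
- Quadratic instances of (1) are therefore solved with $\tilde O(n+d)$ calls (Corollary 1). General instances take $\tilde O(d+n\gamma)$ calls, where $\gamma$ is the condition number of $f$ in the best, unknown, Euclidean norm (Corollary 2).
- A method that takes no problem constant as input converges linearly at a rate governed by how fast the Hessian changes (Theorem 3).
- The bound for quadratics is optimal up to logarithms among all randomized algorithms, and convexity of the individual losses is indispensable (Theorem 4).

**Notation.** $\|\cdot\|$ is the Euclidean or operator norm, $\|\cdot\|_F$ the Frobenius norm, $\dagger$ the pseudoinverse, and $\preceq$ the PSD order. Throughout, $\ell:=\lceil\log_2(4nd)\rceil$, and $\tilde O$ hides powers of $\ell$ and $\ln\frac1\epsilon$. Arithmetic is exact.

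## 2 Preliminaries

### 2.1 Basic Assumptions

**Assumption 1.** Each $\nabla f_i$ is $L$-Lipschitz.

**Assumption 2.** All the losses $f_i$ are convex.

**Assumption 3.** The average $f$ is $\mu$-strongly convex.

Under Assumptions 1 and 2, $\nabla^2f_i$ exists almost everywhere and satisfies $0\preceq\nabla^2f_i\preceq LI$. An instance is *quadratic* if every $f_i$ is. In that case the product $\nabla^2f_i\,s=\nabla f_i(s)-\nabla f_i(0)$ costs two calls.

### 2.2 Recap of Secant Updates

Let $R\succeq0$ be the part of a Hessian that has not been learned yet. From a block of directions $\Omega\in\mathbb R^{d\times k}$ and the products $R\Omega$, one learns

$$\Delta=R\Omega\,(\Omega^\top R\Omega)^\dagger\,\Omega^\top R,\qquad\text{leaving}\qquad R^+=R-\Delta. \tag{2}$$

This is the block symmetric rank-one update, also known as the Nyström approximation. Error bounds of the following kind are standard; see, e.g., Frangella, Tropp and Udell (2023).

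**Lemma 1.** *Let $\Omega$ have independent standard Gaussian entries, and set $\hat\tau=\operatorname{tr}(\Omega^\top R\Omega)/k$.*

*i) $0\preceq R^+\preceq R$, and $R^+=0$ almost surely if $k\ge d$.*

*ii) $\Pr(\hat\tau<\eta\operatorname{tr}R)\le(e\eta)^{k/2}$ for every $\eta>0$.*

*iii) If $k\ge16$, both statements below hold with probability at least $1-4e^{-k/16}$:*

$$\|R^+\|\le\frac{16\hat\tau}{k}\le\frac{32\operatorname{tr}R}{k};\qquad\quad \|R^+\|\le1\ \text{ if }\ k\ge8\operatorname{tr}\big(R(R+I)^{-1}\big).$$

The quantity $16\hat\tau/k$ is observable, so each update certifies how much curvature it has left behind.

## 3 Weighted Averaging for Secant Updates

In this section $A=\sum_{i\in[n]}A_i$, where the $A_i\succeq0$ are accessed only through products $A_is$. For $\lambda>0$, define the effective dimension

$$d_\lambda:=\operatorname{tr}\big(A(A+\lambda I)^{-1}\big)\le d.$$

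### 3.1 Inner Loops of Random Length

**Example.** Let $n=d$, $A\approx I$, and $\operatorname{tr}A_i=1$. If every $A_i$ has rank one, all summands matter, but one product reveals each. If every $A_i$ has $k$ eigenvalues equal to $1/k$, reading one takes $k$ products, but a fraction of roughly $1/k$ of them suffices. The total is about $d$ in both cases. The difficulty is that a single summand can contain all these scales at once, as when its eigenvalues decay harmonically.

The remedy is to apply (2) to each summand with blocks of doubling size. This writes $A_i$ exactly as a sum of PSD increments, and the later increments are expensive but small. The inner loop is stopped at a random time, and each increment is divided by the probability that it was reached. Such unbiased truncation is familiar from simulation (Rhee and Glynn, 2015). Here, Lemma 1 supplies the probabilities.

The example assumed coordinates in which $A\approx I$. Suitable coordinates are obtained from a random half of the summands, an idea due to Cohen et al. (2015). Order the summands uniformly at random, let $\mathcal I_h$ hold the first $\min\{2^h-1,n\}$ of them, and put $M_h=\lambda I+\sum_{i\in\mathcal I_h}A_i$.

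**Lemma 2.** *For every $h\ge1$, $\ \mathbb E\sum_{i\in\mathcal I_h}\operatorname{tr}\big(A_i(M_{h-1}+A_i)^{-1}\big)\le2d_\lambda$.*

---

**Algorithm 1: Averaged secant updates**

**Input:** $\lambda>0$, $\theta\in(0,\frac12]$, and an integer $t\ge1$.

**Set** $q=24\ell^2/\theta^2$, $\Lambda=e\,(300n)^{2/t}$, $k_0=t$, and $k_j=2^{j+5}\ell$ for $j\ge1$. Let $J\ge1$ be the least index with $k_J\ge d$. Draw the random order, and let $B_0=\lambda I$.

**For** $h=1,\dots,\lceil\log_2(n+1)\rceil$:

1. Set $B_h=\lambda I$. Draw independent $S_0,\dots,S_J$, where $S_j$ has $k_j$ independent $\mathcal N(0,B_{h-1}^{-1})$ columns.
2. **For** each $i\in\mathcal I_h$:
   - Draw $U_i$ uniformly from $(0,1]$. Set $T=0$ and $p=\min\{1,\ q\Lambda\operatorname{tr}(S_0^\top A_iS_0)/t\}$.
   - **For** $j=1,\dots,J$, as long as $U_i\le p$:
     - $Y=A_iS_j-TS_j$ and $\Delta=Y(S_j^\top Y)^\dagger Y^\top$;
     - $T\leftarrow T+\Delta$ and $B_h\leftarrow B_h+\Delta/p$;
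     - $p\leftarrow\min\{p,\ 16q\operatorname{tr}(S_j^\top Y)/k_j^2\}$.

**Output:** the last matrix $B_h$.

---

**Theorem 1 (Sums of PSD matrices).** *With probability at least $0.95$, Algorithm 1 uses*

$$O\big(tn+n^{2/t}\theta^{-2}\ell^4d_\lambda\big)$$

*products and returns $B$ with $(1-\theta)(A+\lambda I)\preceq B\preceq(1+\theta)(A+\lambda I)$.*

The default choice is $t=\ell$ and $\theta=1/2$. It uses $O(n\ell+d\ell^4)$ products no matter how small $\lambda$ is. A product with a column of $S_0$ needs $O(d)$ further operations, and every other product needs $\tilde O(d^2)$. The default choice therefore takes $\tilde O(nd+d^3)$ arithmetic operations.

### 3.2 Quadratic Finite Sums

**Corollary 1.** *Consider a quadratic instance satisfying Assumptions 1–3. Run Algorithm 1 on $A_i=\nabla^2f_i/n$, followed by conjugate gradients preconditioned with $B$. With probability at least $0.95$, an $\epsilon$-accurate point is obtained at the following complexity.*

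*i) With the default choice and any $\lambda\le\mu$: $\ O\big(n\ell+d\ell^4+n\ln\frac1\epsilon\big)$.*

*ii) If $d\le n^{1-a}$ for a fixed $a\in(0,1]$, with suitable $t,\theta$ and any $\lambda\le\mu/(2n)$: $\ O\big(n+n\frac{\ln(1/\epsilon)}{\ln(2n)}\big)$.*

*iii) With suitable $\lambda$: $\ \tilde O\big(n+n^{2/3}(\operatorname{tr}\nabla^2f/\mu)^{1/3}\big)$.*

Parts i) and ii) need only some positive lower bound on $\mu$, and a crude bound costs no extra calls. By ii), inverse polynomial accuracy takes a constant number of passes whatever the value of $\kappa$.

## 4 Tune-Free Minimization of General Losses

### 4.1 Curvature from Gradients

For general losses, gradient differences are not linear in the displacement, and the Hessians may be discontinuous. Theorem 1 carries over nonetheless.

**Theorem 2 (Curvature from the IFO).** *There is a randomized procedure $\mathrm{Curv}(x,r,\lambda,\bar L)$ that always makes $O(n\ell+d\ell^4)$ calls and returns a positive definite matrix $B$. If Assumptions 1 and 2 hold and $\bar L\ge L$, then with probability at least $0.9$,*

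$$\tfrac12(H+\lambda I)\preceq B\preceq3(H+\lambda I)$$

*where $H$ is the average of $\nabla^2f$ over a cube contained in the ball of radius $r$ around $x$.*

If the $\nabla^2f_i$ are Lipschitz, finite differences of inverse polynomial length suffice. Without such regularity, the procedure selects a random and possibly extremely small length, and so relies on exact arithmetic.

**Corollary 2 (Best unknown norm).** *Let Assumptions 1–3 hold, and suppose $H_*\preceq\nabla^2f\preceq\gamma H_*$ almost everywhere for an unknown $H_*\succ0$. Given $\gamma$ and any $\bar L\ge L$ and $\lambda\in(0,\mu]$, an $\epsilon$-accurate point is found with probability at least $0.9$ at complexity $O\big(n\ell+d\ell^4+n\gamma\ln\frac1\epsilon\big)$.*

Here $\gamma$ concerns only the average $f$. The individual losses can be singular, and can differ from one another arbitrarily.

### 4.2 A Tune-Free Method

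The remaining inputs can be removed. One BB quotient fixes the units. After that, the guesses for $L$ and $\mu$ are loosened in every outer loop, which does not increase the number of calls made by $\mathrm{Curv}$.

---

**Algorithm 2: Tune-free method**

**Input:** $\tilde x^0=x_0$. For any unit vector $v$, let $b=\langle\nabla f(x_0+v)-\nabla f(x_0),v\rangle$.

**For** $s=1,2,\dots$:

1. Let $x=\tilde x^{s-1}$ and $g=\nabla f(x)$. Stop if $g=0$.
2. Set $\lambda=2^{-s}b$, $\bar L=2^sb$, and $B=\mathrm{Curv}(x,\,2^{-s}\|g\|/\bar L,\,\lambda,\,\bar L)$.
3. For $0\le j\le2s+1$, define $y_j=-(16B+2^j\lambda I)^{-1}g$. Say that $j$ *passes* if $\langle\nabla f(x+y_j),y_j\rangle\le\frac12\langle g,y_j\rangle$.
4. If $2s+1$ fails, set $\tilde x^s=x$. Otherwise, use bisection to find a passing $j$ such that $j=0$ or $j-1$ fails, and set $\tilde x^s=x+y_j$.

---

Suppose the average $f$ is twice continuously differentiable. Let $\mathcal X=\{x:f(x)\le f(x_0)\}$ and $D=\max_{x\in\mathcal X}\|x-x^*\|$. Let $\rho\in(0,\infty]$ be any radius such that

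$$\tfrac12\nabla^2f(x)\preceq\nabla^2f(y)\preceq2\nabla^2f(x)\quad\text{whenever }x\in\mathcal X\text{ and }\|y-x\|\le\rho. \tag{3}$$

Such a radius exists by compactness and Assumption 3. Condition (3) is a form of Hessian stability (Karimireddy et al., 2018), and the analysis below follows the trust-region argument of that work.

**Theorem 3 (Tune-free method).** *Let Assumptions 1–3 and (3) hold, and set $\alpha=\min\{1,\rho/D\}$. Outer loop $s$ of Algorithm 2 makes $O(n\ell+d\ell^4+n\ln(s+1))$ calls and never increases $f$. For $s\ge\log_2\max\{\kappa,1/\alpha\}$,*

$$\mathbb E\big[f(\tilde x^s)-f(x^*)\big]\le\Big(1-\frac{\alpha}{650}\Big)\,\mathbb E\big[f(\tilde x^{s-1})-f(x^*)\big].$$

*Hence $O\big(\ln\kappa+(1+D/\rho)\ln\frac1\epsilon\big)$ outer loops give an $\epsilon$-accurate point in expectation.*

Quadratics have $\rho=\infty$. Regularized logistic regression with features $a_i$ admits $\rho=\ln2/\max_i\|a_i\|$ for every regularization weight, although $D$ can depend on that weight.

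## 5 Lower Bounds

**Theorem 4.** *There are universal constants $c,C>0$ such that the following holds for all $n,d\ge1$ and every randomized IFO algorithm.*

*i) Let $\kappa\ge1$. If the algorithm makes at most $c\,(n+\min\{d,\sqrt{n\kappa}\})$ calls, there is a quadratic instance satisfying Assumptions 1–3, with condition number at most $\kappa$, on which its output fails to be $c$-accurate with probability at least $1/3$.*

*ii) If the algorithm makes at most $c\,nd$ calls, the same failure occurs on a quadratic instance satisfying Assumptions 1 and 3, with condition number at most $C(nd)^C$.*

The proof builds on the Wishart instance that Braverman et al. (2020) used for a single quadratic. Together with Corollary 1 and accelerated variance reduction, part i) shows that for $\epsilon\le c$ the complexity of quadratic finite sums is

$$\tilde\Theta\big(n+\min\{d,\sqrt{n\kappa}\}\big).$$

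The same instances show that Corollary 1 iii) is tight up to logarithms. Part ii) shows that the improvement from $nd$ to $n+d$ is due to Assumption 2.

## 6 Conclusions

The Hessian of a sum of convex losses can be learned to a constant factor from $\tilde O(n+d)$ component gradients. The key is to run secant updates on each loss for a random number of rounds, and to weight the increments by the inverse probability of reaching them. This settles the complexity of quadratic finite sums up to logarithms, and gives a tune-free method for general losses. The methods store $d\times d$ matrices, their constants have not been optimized, and no numerical tests are reported. The optimal dependence on $\gamma$ and on $D/\rho$ is not determined here.

# Appendix

## A Properties of Secant Updates

### A.1 Proof of Lemma 1

The case $R=0$ is trivial, so assume $R\ne0$.

i) We have $R^+=R^{1/2}(I-\Pi)R^{1/2}$, where $\Pi$ is the orthogonal projector onto the range of $R^{1/2}\Omega$. Both claims follow.

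ii) For $a>0$,

$$\mathbb Ee^{-a\hat\tau}=\det(I+2aR/k)^{-k/2}\le(2a\operatorname{tr}R/k)^{-k/2}.$$

Apply Markov's inequality with $a=k/(2\eta\operatorname{tr}R)$.

iii) We use the theorem of Gordon (1988) in the following form. Let $\mathcal T$ be a closed subset of the unit sphere, with Gaussian width $w=\mathbb E\max_{y\in\mathcal T}\langle\xi,y\rangle\le\sqrt{k-1}$, where $\xi\sim\mathcal N(0,I)$. Then $\ker\Omega^\top$ meets $\mathcal T$ with probability at most $\exp(-(\sqrt{k-1}-w)^2/2)$.

Fix $\beta>0$ with $\operatorname{tr}(R(R+\beta I)^{-1})\le k/8$, and let

$$\mathcal T=\{R^{1/2}v:\ v^\top Rv=1,\ \beta\|v\|^2\le1\}.$$

Every such $v$ has $v^\top(R+\beta I)v\le2$. If $\mathcal T$ is nonempty, Cauchy-Schwarz gives

$$w\le\sqrt2\,\mathbb E\|(R+\beta I)^{-1/2}R^{1/2}\xi\|\le\sqrt k/2.$$

By i), $\|R^+\|=\max\{v^\top Rv:\|v\|\le1,\ \Omega^\top R^{1/2}v=0\}$. Thus $\|R^+\|>\beta$ forces $\ker\Omega^\top$ to meet $\mathcal T$. For $k\ge16$ this has probability at most $e^{-k/16}$. Apply this with $\beta=8\operatorname{tr}R/k$, and also with $\beta=1$ when that value is admissible.

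Finally, the weighted chi-square bounds of Laurent and Massart (2000, Lemma 1) give

$$1-2\sqrt{z/k}\le\hat\tau/\operatorname{tr}R\le1+2\sqrt{z/k}+2z/k$$

with probability at least $1-2e^{-z}$. Taking $z=k/16$ yields $\frac12\operatorname{tr}R\le\hat\tau\le2\operatorname{tr}R$. A union bound completes the proof. ∎

### A.2 Proof of Lemma 2

For any index set $\mathcal I$, monotonicity of eigenvalues gives

$$\sum_{i\in\mathcal I}\operatorname{tr}\Big(A_i\big(\lambda I+\textstyle\sum_{l\in\mathcal I}A_l\big)^{-1}\Big)\le d_\lambda. \tag{4}$$

The terms with $i\in\mathcal I_{h-1}$ therefore contribute at most $d_\lambda$.

Now let $i$ be the index at a fixed later position in the random order. Given the set $\mathcal I_{h-1}\cup\{i\}$, the index $i$ is uniform in that set. By (4), its term has mean at most $d_\lambda/(|\mathcal I_{h-1}|+1)$. The set $\mathcal I_h$ contains at most $|\mathcal I_{h-1}|+1$ such positions. ∎

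## B Proofs for Section 3

### B.1 Proof of Theorem 1

Call stage $h$ *accurate* if $(1-\theta)M_h\preceq B_h\preceq(1+\theta)M_h$. Stage $0$ is accurate. Condition on the order and on all earlier stages, and assume stage $h-1$ is accurate. With $C=B_{h-1}$ we then have

$$\tfrac12M_{h-1}\preceq C\preceq2M_h. \tag{5}$$

For $i\in\mathcal I_h$, put

$$W_i=C^{-1/2}A_iC^{-1/2},\qquad e_i=\operatorname{tr}\big(W_i(W_i+I)^{-1}\big)=\operatorname{tr}\big(A_i(C+A_i)^{-1}\big).$$

The matrices $\Omega_j=C^{1/2}S_j$ are independent and standard Gaussian.

**The untruncated inner loop.** Fix $i$, and suppress it in the notation. Let $R_0=W_i$, and obtain $\Delta_j$ and $R_j$ from $R_{j-1}$ and $\Omega_j$ through (2). Define

$$u_0=\frac{\Lambda\operatorname{tr}(\Omega_0^\top R_0\Omega_0)}{t},\qquad u_j=\frac{16\operatorname{tr}(\Omega_j^\top R_{j-1}\Omega_j)}{k_j^2},\qquad p_j=\min\{1,qu_0,\dots,qu_{j-1}\}.$$

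None of these depends on $U_i$. The algorithm executes block $j$ exactly when $U_i\le p_j$, and then adds $C^{1/2}\Delta_jC^{1/2}/p_j$ to $B_h$. By Lemma 1 i), $\sum_{j=1}^J\Delta_j=W_i$ almost surely.

Let $\mathcal E_h$ be the event that the following hold for all $i\in\mathcal I_h$:

- (a) $\|R_j\|\le u_j$ for $0\le j\le J$;
- (b) $u_j\le32\operatorname{tr}R_{j-1}/k_j$ for $1\le j\le J$;
- (c) $\|R_j\|\le1$ for all $1\le j\le J$ with $k_j\ge8e_i$.

Since $\Omega_j$ is independent of $R_{j-1}$, and $R_{j-1}\preceq W_i$, Lemma 1 ii) and iii) give

$$\Pr(\mathcal E_h^c)\le|\mathcal I_h|\Big(\frac1{300n}+4Je^{-4\ell}\Big).$$

**Accuracy.** Condition further on the Gaussian blocks, and assume $\mathcal E_h$. If $p_j<1$, then (a) and the monotonicity of $R_j$ give

$$\|\Delta_j\|\le\|R_{j-1}\|\le\min_{l<j}u_l=p_j/q.$$

In particular, increments with $p_j=0$ vanish, so $\mathbb EB_h=M_h$. By (5), the increments of summand $i$ with $p_j<1$ contribute a PSD matrix that is at most $(J/q)C\preceq(2J/q)M_h$. These contributions are independent across $i$. The rest of $B_h$ is deterministic and PSD, and can be split into equal pieces obeying the same bound.

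The matrix Chernoff inequality (Tropp, 2012, Theorem 1.1) implies the following. If independent PSD matrices have norm at most $\beta$ and their means sum to $I$, then their sum is within $\theta$ of $I$ with probability at least $1-2de^{-\theta^2/(3\beta)}$. Conjugate by $M_h^{-1/2}$, and take $\beta=2J/q$. Since $J\le\ell$, stage $h$ is accurate except with probability $2de^{-4\ell}$.

There are at most $\ell$ stages, and $\sum_h|\mathcal I_h|\le3n$. Let $\mathcal G$ be the event that every stage is accurate and every $\mathcal E_h$ holds. Using $nd\le2^\ell/4$ and $\ell\ge2$,

$$\Pr(\mathcal G^c)\le0.01+14nd\ell e^{-4\ell}\le0.02.$$

**Number of products.** Averaged over $U_i$, summand $i$ uses $t+\sum_{j=1}^Jk_jp_j$ products. Let $j^*\ge1$ be the least index with $k_{j^*}\ge8e_i$. Then $k_{j^*}\le\max\{k_1,16e_i\}$, so the blocks up to $j^*+1$ contribute at most $4k_1p_1+64e_i$.

Let $\omega_l$ be the eigenvalues of $W_i$, and note that $\sum_l\min\{1,\omega_l\}\le2e_i$. Therefore

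$$\mathbb Ep_1\le\min\{1,q\Lambda\operatorname{tr}W_i\}\le2q\Lambda e_i.$$

On $\mathcal E_h$, for $j^*<j<J$, we have both $R_{j-1}\preceq W_i$ and $R_{j-1}\preceq I$ by (c). Hence $\operatorname{tr}R_{j-1}\le\sum_l\min\{1,\omega_l\}\le2e_i$, and (b) gives

$$k_{j+1}p_{j+1}\le2k_jqu_j\le128\,qe_i.$$

The expected cost of summand $i$, restricted to $\mathcal E_h$, is thus at most $t+O(q\Lambda\ell\,e_i)$.

By (5), $e_i\le2\operatorname{tr}(A_i(M_{h-1}+A_i)^{-1})$, and the right-hand side depends only on the order. Summing over $i$ and $h$ with Lemma 2,

$$\mathbb E\big[\text{products}\cdot\mathbf 1_{\mathcal G}\big]\le3tn+O(q\Lambda\ell^2d_\lambda)=O\big(tn+n^{2/t}\theta^{-2}\ell^4d_\lambda\big).$$

Markov's inequality at level $0.03$ completes the proof. ∎

### B.2 Proof of Corollary 1

The matrix $B^{-1/2}AB^{-1/2}$ has condition number

$$\chi\le\frac{1+\theta}{1-\theta}\Big(1+\frac\lambda\mu\Big).$$

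After $k$ conjugate gradient steps, each costing $O(n)$ calls, the relative gap is at most $4\big(\frac{\sqrt\chi-1}{\sqrt\chi+1}\big)^{2k}$. The default choice therefore has complexity

$$O\big(n\ell+d_\lambda\ell^4+n\sqrt{1+\lambda/\mu}\,\ln\tfrac1\epsilon\big).$$

This gives i). For iii), use $d_\lambda\le\operatorname{tr}A/\lambda$ and take $\lambda=\mu\,(\operatorname{tr}A/(n\mu))^{2/3}$.

For ii), take $t=\lceil8/a\rceil$ and $\theta=\min\{\frac12,n^{-a/4}\}$. Algorithm 1 then uses $O(n+n^{1-a/4}\ell^4)=O(n)$ products. Since $\lambda\le\theta\mu$, we have $\frac{\sqrt\chi-1}{\sqrt\chi+1}\le\frac14\ln\chi\le\theta$, so the relative gap is at most $4\theta^{2k}$. ∎

## C Proofs for Section 4

### C.1 Proof of Theorem 2

Set $\sigma=\lambda/(30d\sqrt n)$ and $\zeta=\sigma/(100nd)$.

**Step 1: a cube on which all gradients are nearly affine.** This is an elementary instance of the affine approximability of Lipschitz maps (Bates et al., 1999). Let

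$$N=\lceil6d^{3/2}\bar L/\zeta\rceil,\qquad K=100\,nd\,N^{d+2}.$$

Start from the cube of side $r/\sqrt d$ centered at $x$, and recursively split each cube into $N^d$ equal children. Draw a depth uniformly from $\{0,\dots,K-1\}$, and a uniform cube $Q$ of that depth. Denote its center by $z$ and its side by $a$. Write $H_i^Q\succeq0$ for the average of $\nabla^2f_i$ over $Q$.

Along the nested cubes containing a uniform point, these averages form a martingale with squared Frobenius norm at most $dL^2$. Its increments are orthogonal, so

$$\mathbb E\sum_i\sum_{Q'\text{ child of }Q}\|H_i^{Q'}-H_i^Q\|_F^2\le\frac{N^dndL^2}{K}=\frac{L^2}{100N^2}.$$

With probability at least $0.99$, then, $\|H_i^{Q'}-H_i^Q\|\le L/N$ for all $i$ and all children $Q'$. Assume this from now on.

The map $\varphi(y)=\nabla f_i(y)-H_i^Qy$ is $L$-Lipschitz. Consider two children in the same axis-parallel row. By the fundamental theorem of calculus, the averages of $\varphi$ over their lower faces in that direction differ by at most $aL/N$. Each face average is within $\sqrt d\,aL/(2N)$ of the value at the child's center. The values at the two centers thus differ by at most $2\sqrt d\,aL/N$.

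Any two children are joined by $d$ such moves, so $\varphi$ varies by at most $3d^{3/2}aL/N$ on $Q$. Consequently, for every unit vector $v$,

$$g_i(v):=\frac{\nabla f_i(z+av/2)-\nabla f_i(z)}{a/2}\quad\text{satisfies}\quad\|g_i(v)-H_i^Qv\|\le\zeta. \tag{6}$$

If every $\nabla^2f_i$ is $L_2$-Lipschitz, this step is unnecessary. Differences of length $\zeta/L_2$ at $x$ then satisfy (6), with $\nabla^2f_i(x)$ in place of $H_i^Q$.

**Step 2: simulating exact products.** Let $G_i$ be independent matrices from the Gaussian orthogonal ensemble (GOE), with off-diagonal variance $1$ and diagonal variance $2$. Set

$$\tilde H_i=H_i^Q+\tfrac\lambda2I+\sigma G_i.$$

Since $\mathbb E\|G_i\|_F^2\le2d^2$, with probability at least $0.99$ we have $H_i^Q\preceq\tilde H_i\preceq H_i^Q+\lambda I$ for all $i$.

By linearity and Gram-Schmidt, we may assume that the queries to each summand are orthonormal. Suppose summand $i$ has answered $v_1,\dots,v_k$ with $z_1,\dots,z_k$. Let $P$ project onto the orthogonal complement of these queries. Answer the next query $v$ with

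$$\sum_{l\le k}\langle z_l,v\rangle v_l+Pg_i(v)+\tfrac\lambda2v+\sigma\xi,\qquad\xi\sim\mathcal N(0,P+vv^\top). \tag{7}$$

Given its products with earlier queries, a GOE matrix compressed to the range of $P$ is again GOE. Hence, if $g_i(v)$ were replaced by $H_i^Qv$, then (7) would have exactly the conditional law of $\tilde H_iv$. By (6), that replacement changes the law by at most $\zeta/\sigma$ in total variation. There are at most $nd$ orthonormal queries in all. The simulated and exact interactions can therefore be coupled to agree with probability at least $0.99$.

**Step 3: the procedure.** Run the default Algorithm 1 on the simulated summands $\tilde H_i/n$. Abort and return $\lambda I$ if some completed $B_h$ is not positive definite, or if the number of products exceeds the bound of Theorem 1 with $d_\lambda$ replaced by $d$. The number of calls is always $O(n\ell+d\ell^4)$. Except with probability $0.05+0.03$,

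$$\tfrac12(H+\lambda I)\preceq B\preceq\tfrac32(H+2\lambda I),\qquad H=\frac1n\sum_iH_i^Q.\qquad∎$$

### C.2 Proof of Corollary 2

Call $\mathrm{Curv}$ once. Since $H\succeq\mu I\succeq\lambda I$, success gives $H/2\preceq B\preceq6H$. Also $H_*\preceq H\preceq\gamma H_*$. Therefore $B/(6\gamma)\preceq\nabla^2f\preceq2\gamma B$ almost everywhere. The accelerated method of Nesterov (2004), run in the norm defined by $B$, needs $O(\gamma\ln\frac1\epsilon)$ full gradients. ∎

### C.3 Proof of Theorem 3

Bisection needs $O(\ln(s+1))$ full gradients, which gives the stated cost. Let

$$V_j=16B+2^j\lambda I,\qquad\delta_j=g^\top V_j^{-1}g=y_j^\top V_jy_j.$$

If $j$ passes, convexity gives

$$f(x+y_j)\le f(x)+\langle\nabla f(x+y_j),y_j\rangle\le f(x)-\delta_j/2. \tag{8}$$

Thus $f$ never increases, and all iterates lie in $\mathcal X$.

Now let $2^s\ge\max\{\kappa,1/\alpha\}$. Since $\mu\le b\le L$, we have $\lambda\le\mu$ and $\bar L\ge L$. The radius given to $\mathrm{Curv}$ is at most $2^{-s}D\le\rho$. Write $F=\nabla^2f(x)$. By Theorem 2 and (3), with conditional probability at least $0.9$,

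$$F/4\preceq B\preceq9F.$$

Assume this event.

An index $j$ passes exactly when $\langle\nabla f(x+y_j)-g,y_j\rangle\le\delta_j/2$. The index $2s+1$ passes because $V_{2s+1}\succeq2LI$. Any $j$ with $\|y_j\|\le\rho$ also passes, because the left-hand side is then at most $2y_j^\top Fy_j\le8y_j^\top By_j$.

Let $z=\alpha(x-x^*)$ and $a=\langle g,z\rangle$. Then $\|z\|\le\rho$ and $a\ge\alpha[f(x)-f(x^*)]$. The point $x-z$ lies on the segment from $x$ to $x^*$, so $\langle\nabla f(x-z),z\rangle\ge0$. By (3),

$$a\ge\langle g-\nabla f(x-z),z\rangle\ge\tfrac12z^\top Fz.$$

For the selected index $j$, Cauchy-Schwarz gives

$$a^2\le\delta_j\,z^\top V_jz\le\delta_j\big(288a+2^j\lambda\|z\|^2\big).$$

If $j=0$, then $\lambda\|z\|^2\le z^\top Fz\le2a$. Otherwise $j-1$ fails, so $\|y_{j-1}\|>\rho\ge\|z\|$. Since $V_j\preceq2V_{j-1}$,

$$2^j\lambda\|z\|^2\le2\delta_{j-1}\le4\delta_j.$$

In both cases $\delta_j\ge a/290$. By (8), the gap shrinks by a factor of at most $1-\alpha/580$ on an event of probability at least $0.9$. It does not grow otherwise, and $0.9/580>1/650$. ∎

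## D Proofs for Section 5

### D.1 A Single Quadratic

**Lemma 3.** *There is a universal $c_1\in(0,1)$ with the following property. For $m\ge20$ and a fixed unit vector $b\in\mathbb R^m$, there is a distribution on matrices $W$ satisfying*

$$\frac{c_1}{m}I\preceq W\preceq\frac m{c_1}I,\qquad b^\top W^{-1}b\le\frac1{c_1} \tag{9}$$

*such that any algorithm using fewer than $m/4$ products with $W$ minimizes $\phi(x)=\frac12x^\top Wx-b^\top x$ to an error below $c_1$ with probability at most $0.1$.*

*Proof.* First let $W=XX^\top$, where $X$ is an $m\times m$ standard Gaussian matrix. Call this law $\mathcal W_m$. Count the output as one more query, and pad the queries to $\lfloor m/2\rfloor$ orthonormal vectors.

Bartlett's decomposition states the following. If $\tilde W\sim\mathcal W_p$ and $v$ is a fixed unit vector, then $w=v^\top\tilde Wv\sim\chi^2_p$. The component of $\tilde Wv$ orthogonal to $v$ is $\sqrt w\,\xi$ with $\xi\sim\mathcal N(0,I_{p-1})$. The Schur complement on $v^\perp$ has law $\mathcal W_{p-1}$, and it is independent of $w$ and $\xi$, which are independent of each other.

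Eliminate the queried directions from the system $Wx=b$ one at a time, and let $\tilde W\tilde x=r$ be the reduced system. A new query $v$ reveals only $\tilde Wv$. By induction, given the history, $r$ is known and $\tilde W\sim\mathcal W_p$, where $p$ is the remaining dimension. Write $r=r_vv+r_\perp$. The next right-hand side is

$$r'=r_\perp-r_v\,\xi/\sqrt w.$$

For $\xi\sim\mathcal N(0,I_k)$ with $k\ge5$, the Poisson mixture formula for the noncentral chi-square law and the bound $u\le e^{u-1}$ give

$$\mathbb E\|y+\xi\|^{-2}=\frac12\int_0^1u^{k/2-2}e^{\|y\|^2(u-1)/2}\,du\le\frac1{\|y\|^2+k-4}.$$

Set $\vartheta=r_v^2/\|r\|^2$. By convexity of the reciprocal,

$$\mathbb E\frac{\|r\|^2}{\|r'\|^2}\le\mathbb E\frac1{1-\vartheta+\vartheta(p-5)/w}\le1-\vartheta+\vartheta\frac{\mathbb Ew}{p-5}\le\frac p{p-5}.$$

Since $p-5\ge m/4$ throughout, the final $r$ satisfies $\mathbb E\|r\|^{-2}\le e^{10}$.

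The output lies in the span of the queries, so its error is at least $\frac12r^\top\tilde W^{-1}r$. Given the history, this has the law of $\|r\|^2/(2\chi_1^2)$. For small enough $c_1$, the error is therefore below $c_1$ with probability at most $0.05$.

Moreover, $\mathbb E\|X\|\le2\sqrt m$ and $1/(b^\top W^{-1}b)\sim\chi_1^2$. Also $\Pr(\sigma_{\min}(X)\le\eta/\sqrt m)=O(\eta)$ (Edelman, 1988). Hence (9) holds with probability at least $1/2$ for small enough $c_1$. Conditioning on (9) proves the lemma. ∎

### D.2 Proof of Theorem 4

Take $x_0=0$. In each case we give a distribution over instances, and averaging yields a fixed instance.

**The bound $\Omega(n)$.** Let $f_i(x)=\frac12\|x\|^2-n\,\mathbf 1\{i=i^*\}\,\xi x_1$, with a uniform index $i^*$ and a uniform sign $\xi$. With at most $n/4$ calls, $i^*$ is missed with probability at least $3/4$. Given that event, the output is independent of $\xi$, so it is no better than $x_0$ with probability at least $1/2$. The failure probability is at least $3/8$.

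**Part i).** Let $m=\lfloor\min\{d/n,\ c_1\sqrt{\kappa/n}\}\rfloor$. If $m<20$, the claim follows from the bound $\Omega(n)$.

Otherwise, take $n$ disjoint coordinate blocks $x^{(i)}$ of size $m$. Let $f_i(x)=n\phi_i(x^{(i)})$, with independent $\phi_i$ from Lemma 3. Give any unused coordinates curvature $c_1/m$ in every loss. By (9), the condition number is at most $nm^2/c_1^2\le\kappa$, and the initial gap is at most $n/(2c_1)$.

Suppose at most $nm/40$ calls are made. Then at most $n/10$ blocks receive $m/4$ calls or more. Call a block *cheaply solved* if it receives fewer than $m/4$ calls and ends with an error below $c_1$. Treating the other blocks as internal randomness, Lemma 3 shows that each block is cheaply solved with probability at most $0.1$.

By Markov's inequality, with probability at least $3/4$, at most $0.4n$ blocks are cheaply solved. On that event, at least $n/2$ blocks have error at least $c_1$, and the relative gap is at least $c_1^2$. Since $nm=\Omega(n+\min\{d,\sqrt{n\kappa}\})$, part i) follows.

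When $d=nm$, these instances have $\operatorname{tr}\nabla^2f/\mu=O(nm^3)$. The bound in Corollary 1 iii) is then $\tilde O(nm)$, so it is also tight.

**Part ii).** We may assume $d\ge20$. Draw $W$ from Lemma 3 with $m=d$. Let $G_i$ be independent GOE matrices with average $\bar G$, let $\sigma=100d^{3/2}/c_1$, and let $i^*$ be an independent uniform index. Define $f_i(x)=\frac n2x^\top A_ix-b^\top x$ in either of two ways:

$$\text{(I)}\quad A_i=\frac Wn+\sigma(G_i-\bar G),\qquad\qquad\text{(II)}\quad A_i=\mathbf 1\{i=i^*\}W+\sigma(G_i-\bar G).$$

In both cases $f=\phi$. The noise is an isotropic Gaussian on the space of tuples of symmetric matrices that sum to zero. Given $W$ and $i^*$, the two means differ by an element of that space with norm at most $\|W\|_F\le\sigma/100$. The two joint laws are thus within $0.01$ in total variation.

Suppose at most $nd/40$ calls are made. Under (II), only calls to $i^*$ need a product with $W$. By Lemma 3, the probability that $i^*$ receives fewer than $d/4$ calls and the error is below $c_1$ is at most $0.1$. Under (I), it is at most $0.11$.

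Under (I), however, $i^*$ is independent of the run, so it receives $d/4$ calls or more with probability at most $0.1$. The error is therefore at least $c_1$ with probability at least $0.79$, while the initial gap is at most $1/(2c_1)$.

Finally, $\max_i\|G_i\|_F\le15d\sqrt n$ with probability at least $0.99$. On that event, (9) shows that the condition number is polynomial in $nd$. ∎
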